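# A Short Proof of the Product Form Solution for Random Neural Networks with Negative and Positive Signals

Claude

*Autonomous unpublished manuscript*

**Gelenbe's theorem says that a random neural network has a product of geometric laws as a stationary distribution whenever its flow equations have a nonnegative solution with all loads below one. We give a short proof from the memoryless property of the geometric law. Under the product law, the mean effect of each event on a test function is a combination of the same $n$ numbers, one for each neuron, and the flow equations say that their total coefficients vanish. No balance equation at a state, reversed process, or composition theorem is needed. The product law is also the limiting distribution from every initial state, provided that the network is open in the weak sense that it can always empty.**

## 1 Introduction

Consider the network of Gelenbe (1989). Each of its $n$ neurons holds a nonnegative integer potential. A positive signal raises the potential of the neuron that receives it by one. A negative signal lowers it by one, unless it is already zero. Neuron $i$ receives positive and negative signals from outside in independent Poisson streams of rates $\Lambda(i)$ and $\lambda(i)$.

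While its potential is positive, neuron $j$ fires at rate $r(j)>0$. In firing it loses one unit of potential and emits a signal. This is a positive signal for neuron $i$ with probability $p^+(j,i)$, a negative one with probability $p^-(j,i)$, and a departure with probability $d(j)$, where

$$\sum_i [p^+(j,i)+p^-(j,i)]+d(j)=1. \tag{1.1}$$

The vector $k(t)$ of potentials is a Markov chain on $\{0,1,2,\ldots\}^n$. We call the network *open* if the empty state $0$ can be reached from every state. Section 2.1 shows that this includes the usual meaning of the word.

Gelenbe (1989, 1991) proved product form by substituting it into the global balance equations and canceling terms, among them boundary terms for empty neurons. This method is still in use for related models (Fourneau and Quessette 2026). Boucherie and van Dijk (1994) found local balance equations for the network. Other proofs show that an isolated node has a suitable property, and then apply a theorem on composing such nodes. They use quasi-reversibility (Chao and Miyazawa 1998, 2000), reversed processes (Harrison 2004), or stochastic automata (Fourneau 2002); see Marin (2016) for a survey. The closest earlier work known to us is the short proof of Chao and Miyazawa (1998), which derives a new class of local balance equations from quasi-reversibility.

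Our ingredients are classical. The memoryless identity A.2 below is the quasi-reversibility relation for a geometric node (Kelly 1979; Miyazawa 2013). Viewing a firing as a departure followed by an arrival also comes from that theory (see Walrand 1983), and testing a generator against functions is standard.

The simplification is to apply this one identity to both inhibition and firing, directly in the whole network. Two facts result, for mean effects under the product law. A negative signal is a negative multiple of a positive one. A firing is a combination of two external signals. The flow equations then appear as coefficients, so there is no isolated node to solve, no composition theorem to prove, and no boundary term to cancel. We have not found the argument in this form in the literature. The general methods above do, of course, cover many more models.

## 2 The Product Form Property

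The flow equations of the network are

$$q_i=\frac{\lambda^+(i)}{r(i)+\lambda^-(i)}, \tag{2.1}$$

$$\lambda^+(i)=\Lambda(i)+\sum_j q_jr(j)p^+(j,i),\qquad \lambda^-(i)=\lambda(i)+\sum_j q_jr(j)p^-(j,i). \tag{2.2}$$

**Theorem 1** (Gelenbe 1989). *Suppose that equations 2.1 and 2.2 have a nonnegative solution with every $q_i<1$. Then*

$$\pi(k)=\prod_{i=1}^n(1-q_i)q_i^{k_i} \tag{2.3}$$

*(with $0^0=1$) is a stationary distribution. If the network is open, then for every initial distribution and every state $k$,*

$$\lim_{t\to\infty}\operatorname{Prob}[k(t)=k]=\pi(k). \tag{2.4}$$

Appendix A contains the proof. Its first part establishes stationarity, which is what the appendix of Gelenbe (1989) verifies. Its second part supplies the passage to the limit, which is left implicit there.

Pointwise convergence to a probability distribution on a countable set implies convergence on every event. Hence:

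**Corollary 1.1.** In an open network satisfying the hypothesis of Theorem 1, $\operatorname{Prob}[k_i(t)>0]\to q_i$ for each $i$.

**2.1 Open Networks.** Gelenbe assumes an open network without defining the term. The usual meaning is that from every neuron some route of positive probability leads to a departure; every feedforward network has this property. Such a network is open in our sense. Starting at any neuron with positive potential, fire along such a route until the signal departs or is emitted as a negative one. The total potential falls, and repeating this empties the network.

Our condition is the weakest possible. Since $\pi(0)>0$, equation 2.4 can hold for every initial state only if $0$ can be reached from every state.

Nor is the condition automatic. Take two neurons with $r(1)=r(2)=1$, $p^+(1,2)=p^+(2,1)=1$, and no external arrivals. Every $q_1=q_2\in[0,1)$ solves the flow equations. But the total potential is conserved, so the limit depends on the initial state.

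## 3 Analogy with the Single Queue

This section interprets the proof and is not needed for it. A single queue is solved by equating the probability flows across the cut between two consecutive levels (Kelly 1979). Equation A.6 below is a network version of that argument.

Take $f$ in Appendix A to be the indicator of the orthant $\{k:k_j\ge m_j\text{ for all }j\}$. If $m_i=0$ then $D_i=0$. If $m_i>0$ then $D_i=\pi(G_i)$, where

$$G_i=\{k:k_i=m_i-1,\ k_j\ge m_j\text{ for }j\ne i\}$$

is the layer just outside the $i$th face. The face itself is $F_i=G_i+e_i$, where $e_i$ is the $i$th unit vector, and $\pi(F_i)=q_i\pi(G_i)$. By equation A.6, the net probability flow into the orthant is

$$\sum_{i:\,m_i>0}\big\{\lambda^+(i)\,\pi(G_i)-[r(i)+\lambda^-(i)]\,\pi(F_i)\big\}. \tag{3.1}$$

Each term vanishes separately. Thus each face satisfies the cut equation of a single queue with arrival rate $\lambda^+(i)$ and service rate $r(i)+\lambda^-(i)$.

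## 4 Conclusions

When the flow equations have a nonnegative solution with all $q_i<1$, stationarity of the product form follows from two applications of the memoryless property. For open networks, standard Markov chain arguments then give convergence from every initial state. We have not considered the existence of solutions to the flow equations, or networks with saturated neurons, which are the subjects of the other two theorems of Gelenbe (1989).

## Appendix A Proof of Theorem 1

Let $e_i$ be the $i$th unit vector, and let $k^+$ be the coordinatewise positive part of $k$. Regard each signal $\sigma$ as a map on states:

| Signal $\sigma$ | $\sigma k$ | External rate $a(\sigma)$ | Probability $p_j(\sigma)$ of emission by $j$ |
|---|---|---|---|
| positive, at $i$ | $k+e_i$ | $\Lambda(i)$ | $p^+(j,i)$ |
| negative, at $i$ | $(k-e_i)^+$ | $\lambda(i)$ | $p^-(j,i)$ |
| departure | $k$ | $0$ | $d(j)$ |

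The generator of the chain, acting on bounded functions $f$, is then

$$Qf(k)=\sum_\sigma a(\sigma)[f(\sigma k)-f(k)]+\sum_{j:\,k_j>0}r(j)\sum_\sigma p_j(\sigma)[f(\sigma(k-e_j))-f(k)]. \tag{A.1}$$

**Stationarity.** Let $K$ have law $\pi$, and write $E[X;A]$ for the expectation of $X$ on the event $A$. Since $\pi(k+e_j)=q_j\pi(k)$, every bounded $g$ satisfies the memoryless identity

$$E[g(K);K_j>0]=q_j\,E[g(K+e_j)]. \tag{A.2}$$

Fix a bounded $f$, and call $\Delta(\sigma)=E[f(\sigma K)-f(K)]$ the *effect* of $\sigma$. A departure has effect $0$. Denote the effect of a positive signal at $i$ by

$$D_i=E[f(K+e_i)-f(K)]. \tag{A.3}$$

By equation A.2, a negative signal at $i$ has effect

$$E[f(K-e_i)-f(K);K_i>0]=q_i\,E[f(K)-f(K+e_i)]=-q_iD_i. \tag{A.4}$$

By equation A.2 again, a firing of $j$ that emits $\sigma$ contributes

$$E[f(\sigma(K-e_j))-f(K);K_j>0]=q_j\,E[f(\sigma K)-f(K+e_j)]=q_j[\Delta(\sigma)-D_j]. \tag{A.5}$$

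Take expectations in equation A.1, using $\sum_\sigma p_j(\sigma)=1$, and then equations 2.2 and 2.1:

$$\begin{aligned}E[Qf(K)]&=\sum_\sigma\Big[a(\sigma)+\sum_jq_jr(j)p_j(\sigma)\Big]\Delta(\sigma)-\sum_jq_jr(j)D_j\\&=\sum_i\big[\lambda^+(i)-q_i\lambda^-(i)-q_ir(i)\big]D_i=0.\end{aligned} \tag{A.6}$$

The rates are bounded, so the transition semigroup is $e^{tQ}=\sum_{m\ge0}t^mQ^m/m!$. By equation A.6, $E[e^{tQ}f(K)]=E[f(K)]$. Thus $\pi$ is stationary.

**Convergence.** Suppose that the network is open. We use the standard convergence theorem: if an irreducible nonexplosive continuous time Markov chain has a stationary distribution, then its transition probabilities converge to it (Norris 1997, Theorem 3.6.2).

The support $S$ of $\pi$ is closed and consists of recurrent states, as for any stationary distribution. All these states lead to $0\in S$, so $S$ is a single communicating class. Hence equation 2.4 holds for initial states in $S$. If every $q_i>0$, these are all the states.

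It remains to show that the chain enters $S$ almost surely when $Z=\{i:q_i=0\}$ is nonempty. Write states as $(z,x)$, where $z$ lists the potentials in $Z$, so that $S=\{z=0\}$. For $i\in Z$ we have $\lambda^+(i)=0$, so no positive signal reaches $Z$ from outside $Z$. The total potential in $Z$ therefore never increases, and from a given initial state only finitely many values of $z$ occur.

For each such $z$, choose a finite sequence of arrivals and firings leading from $(z,0)$ to $0$. Signals act monotonically on each coordinate separately, and extra potential never prevents a firing. So the same sequence is possible from any $(z,x)$, and it still empties $Z$. Since the total event rate is bounded, the probability that exactly this sequence occurs in the next unit of time has a positive lower bound independent of $x$. Taking the minimum over the finitely many $z$ shows that $S$ is entered almost surely.

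The strong Markov property and dominated convergence now give equation 2.4 for every initial state, and hence for every initial distribution. QED
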